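# Learning Mixtures of Markov Chain Choice Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Customers of different types are usually modeled by a mixture of choice models, fitted by local search on a non-concave likelihood. We study when a mixture of Markov chain choice models on $n$ products can be learned in polynomial time from transaction data, which contain one choice per customer on assortments that the learner does not control. Suppose that one chain is arbitrary, and that the others have total rank $k$ and spectral radius at most $1-1/H$. We give an algorithm, *Instrumented Least Squares* (ILS), that predicts the choice probabilities to error $\varepsilon$ in time $(nH)^{O(k)}\tilde O(\varepsilon^{-2})$ under every distribution of assortments. In particular, mixtures of any fixed number of multinomial logits with polynomially bounded weights are learnable in polynomial time, with no separation or identifiability assumption. ILS certifies its own errors, which gives regret $(nH)^{O(k)}\tilde O(\sqrt T)$ for assortment optimization under arbitrary constraints. We show that both exponents must grow linearly in $k$. Mixtures of just two unrestricted chains are as hard to learn as sparse noisy parities, and they admit no regret bound of the form $\mathrm{poly}(n)\,T^{1-c}$. Finally, if the learner picks the assortments, every mixture of total rank $k$ can be learned on all assortments from those of size at most $2k+1$, with no dependence on $H$.

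## 1 Introduction

The Markov chain choice model [4] describes a customer who walks from product to product until she finds one on offer or leaves. It contains the multinomial logit model as a case of rank one. A population with several types of customers is described by a mixture of such models, and mixtures of logits already approximate every random utility model [19]. In this paper, we determine how the ranks of the components control the complexity of learning a mixture.

The usual data are **transactions**. Each consists of an assortment and one choice from it. The customer's type and walk are hidden, and no assortment need appear twice. The standard estimators optimize a non-concave likelihood and have no polynomial-time guarantee. Methods with guarantees use either designed assortments [6, 11] or several choices by the same customer [13, 20]. This leaves open whether a mixture can be learned efficiently from transactions alone. To our knowledge, the question was open even for two logits with bounded weights.

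Transactions need not identify the parameters, so we ask for accurate choice probabilities instead. We consider mixtures of one arbitrary chain and any number of further chains of total rank $k$. We first prove that, after a lift to dimension $n^{O(k)}$, the choice probabilities of every assortment are cut out by one fixed arrangement of $O(n^2)$ hyperplanes. The hyperplanes are unknown, but we know which of them apply to each assortment, and their intersection is well conditioned.

We then turn this structure into an algorithm, **instrumented least squares** (ILS). It uses only linear algebra, works when the assortments are chosen adversarially, and attaches a valid error bound to every prediction. This answers the question above for every fixed $k$, provided the low-rank customers leave at an inverse-polynomial rate. It also gives $\sqrt T$ regret for assortment optimization. ILS is improper: it outputs a predictor of choice probabilities, not the parameters of a mixture.

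Finally, we show that the rank restriction cannot be removed. Two acyclic chains can mask each other so that the purchases reveal only a noisy parity. This gives a computational lower bound for learning and an unconditional lower bound for regret, both of order $n^{\Omega(k)}$.

### 1.1 Related Work

One line of work estimates a single chain. Blanchet et al. [4] recover its parameters from assortments of sizes $n-1$ and $n$. Gupta and Hsu [11] recover them from exact choice probabilities on assortments of sizes two and three. Şimşek and Topaloglu [23] fit transactions by expectation-maximization, and Akcay et al. [3] study panel data. For online assortment optimization, $\sqrt T$ regret is known for one logit [2], and Li et al. [18] obtain regret of order $T^{2/3}$ for one chain by explore-then-commit.

A second line studies mixtures of logits. Oh and Shah [20] and Hu et al. [13] use several observations of each customer. Jagabathula et al. [15] use transactions, but their method solves a non-convex subproblem in each step. With designed assortments, Chierichetti et al. [6] learn uniform mixtures of two logits, and Tang [24] studies non-uniform mixtures of two. Accuracy on all assortments simultaneously is attainable with $O(n\log n)$ queries for one logit at fixed error [8]. General random utility models need assortments of size $\Theta(\sqrt n)$ for the same goal [7].

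Our proofs draw on several known techniques. Testing a conditional moment equation against an instrument comes from econometrics [12], and data-driven instruments appear in [10]. We count updates by determinant doubling, as in linear bandits [1], and a related volume argument is used for low Bellman rank [16]. Hiding a noisy parity in a probabilistic automaton goes back to Kearns et al. [17]. The additional difficulty here is that a purchase reveals the state where the walk stopped.

## 2 Preliminaries

The products are $[n]=\{1,\dots,n\}$ with $n\ge2$, and $0$ denotes leaving without a purchase. An **assortment** is a nonempty set $S\subseteq[n]$. We write $S_+=S\cup\{0\}$ and denote the indicator vector of $S$ by $x\in\{0,1\}^n$.

A **Markov chain choice model** consists of an arrival distribution $\lambda$ on $[n]_+$ and a substochastic matrix $\rho\in\mathbb R^{n\times n}$ of spectral radius less than one. From product $i$, the walk moves to $j$ with probability $\rho_{ij}$ and to $0$ with the remaining probability. Self-loops are allowed. The customer chooses the first state of her walk that lies in $S_+$. We write $p_S$ for the distribution of this choice. The **rank** of the chain is the rank of $\rho$.

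The logit model with weights $v_j\ge0$ has $p_S(j)=v_j/(1+\sum_{i\in S}v_i)$. It is the chain with $\lambda_j=\rho_{ij}=v_j/(1+\sum_{l} v_l)$. Its rank is at most one and its spectral radius is $1-1/(1+\sum_l v_l)$.

We use two elementary facts. First, suppose a function of $S$ is a polynomial of degree at most $r$ in $x$. Möbius inversion gives

$$f(S)=\sum_{U\subseteq S,\ |U|\le r}\hat f(U),\qquad |\hat f(U)|\le 2^{|U|}\max_{U'\subseteq U}|f(U')|. \tag{1}$$

Second, let $q$ be a real vector with sum one. Let $\mathrm{clip}(q)$ be its positive part, rescaled to have sum one. For every distribution $p$,

$$\|\mathrm{clip}(q)-p\|_1\le\|q-p\|_1. \tag{2}$$

Indeed, removing negative mass $\nu$ lowers the distance by $\nu$, and rescaling moves the vector by $\nu$.

We write $e_i$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $\|w\|_\Lambda^2=w^\top\Lambda w$.

### 2.1 Mixtures of Chains

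**Definition 2.1.** For $k\ge1$ and $H\ge1$, the class $\mathcal C(k,H)$ consists of the finite mixtures

$$p_S=\alpha_0p^0_S+\sum_{c\ge1}\alpha_cp^c_S,\qquad \alpha_c\ge0,\quad \sum_{c\ge0}\alpha_c=1,$$

in which

- chain $0$ is arbitrary;
- the chains $c\ge1$ have ranks summing to at most $k$, and each has spectral radius at most $1-1/H$.

Components may coincide or be arbitrarily close, and their weights may be arbitrarily small. Types that share a transition matrix and differ only in their arrivals count as one chain. A mixture of $k$ logits with weights in $[0,B]$ belongs to $\mathcal C(k,1+nB)$.

In round $t$, an assortment $S_t$ is chosen as an arbitrary, possibly random, function of the past. The learner observes $S_t$ and a fresh choice $Y_t\sim p_{S_t}$.

## 3 The Hyperplane Structure of Choice Probabilities

We treat the low-rank chains and the arbitrary chain separately and then combine them.

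An assortment is a stopping policy for the walk, and adding one product changes one row of the linear system that evaluates it. This is the single-state, rank-one structure used for Markov decision processes in [9, 27]. When $\rho$ has low rank, only a few of these row changes can interact.

**Lemma 1.** *For a chain of rank $r$, there are polynomials $D,N_1,\dots,N_n$ of degree at most $r$ such that*

$$D(S)\,p_S(j)=x_jN_j(S)\qquad\text{for all }S\subseteq[n],\ j\in[n].$$

*Moreover, $0<D(U)\le D(S)\le1$ whenever $U\subseteq S$. If the spectral radius is at most $1-1/H$, then $D(S)\ge H^{-r}$.*

*Proof.* Let $B_S=I-\rho+\mathrm{diag}(x)\rho$ and $D(S)=\det B_S$. Restrict $\lambda$ to the products. The vector $y$ of expected numbers of visits by the stopped walk satisfies $y^\top B_S=\lambda^\top$, and $p_S(j)=x_jy_j$. By Cramer's rule, $D(S)y_j=N_j(S)$, where $N_j$ is the determinant of $B_S$ with row $j$ replaced by $\lambda^\top$.

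Row $i$ of $B_S$ is $(e_i^\top-\rho_i)+x_i\rho_i$, where $\rho_i$ is row $i$ of $\rho$. Expand either determinant by linearity in the rows. Any monomial $\prod_{i\in U}x_i$ that occurs has as its coefficient a determinant containing the rows $\rho_i$, $i\in U$. This coefficient vanishes when $|U|>r$.

Let $\rho[S^c]$ be the principal submatrix on the products outside $S$. Its spectral radius is less than one, so $D(S)=\det(I-\rho[S^c])>0$. For $j\notin S$,

$$\frac{D(S\cup\{j\})}{D(S)}=\big((I-\rho[S^c])^{-1}\big)_{jj}=\sum_{l\ge0}\big(\rho[S^c]^l\big)_{jj}\ge1.$$

Thus $D$ is nondecreasing, and $D([n])=1$. Finally, $D(\emptyset)$ is the product of $|1-\mu|$ over the nonzero eigenvalues $\mu$ of $\rho$. There are at most $r$ of these, and each factor is at least $1/H$. ∎

For an arbitrary chain, the degree can be $n$ and $D$ can be arbitrarily small. We use hitting probabilities instead. The next argument is in the spirit of Foster's network theorem and its extension to Markov chains [25].

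Let $\mathcal J$ be the set of ordered pairs of distinct elements of $[n]_+$. Let $\mathcal J(S)$ consist of the pairs with both elements in $S_+$.

**Lemma 2.** *For every chain, there are vectors $\theta_J\in[-1,1]^{[n]_+}$, $J\in\mathcal J$, with the following properties for every assortment $S$.*

1. *$\theta_J^\top p_S=0$ for all $J\in\mathcal J(S)$.*
2. *If $\mu$ is supported on $S_+$ and has sum zero, then $\|\mu\|_1\le\sum_{J\in\mathcal J(S)}|\theta_J^\top\mu|$.*

*Proof.* Let state $0$ jump to a uniformly random product. This makes the chain irreducible and changes no $p_S$. For $J=(a,b)$, let $u_J(i)$ be the probability that the walk from $i$ visits $b$ before $a$, counting time zero. Set $\theta_J=u_J-(\lambda^\top u_J)\mathbf 1$.

If $a,b\in S_+$, the walk reaches $S_+$ no later than it reaches $\{a,b\}$. The strong Markov property gives $p_S^\top u_J=\lambda^\top u_J$, which is the first claim.

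For the second claim, let $P$ be the transition matrix of the chain observed only during its visits to $S_+$. It is irreducible. Let $\pi$ be its stationary distribution and put $\mathcal L=\mathrm{diag}(\pi)(I-P)$. Then $\mathbf 1^\top\mathcal L=0$, and the kernel of $\mathcal L$ consists of the constant vectors.

Restrict $u_{ab}$ to $S_+$. It is harmonic for $P$ outside $\{a,b\}$, with $u_{ab}(a)=0$ and $u_{ab}(b)=1$. Hence

$$\mathcal Lu_{ab}=\kappa_{ab}(e_b-e_a),\qquad \kappa_{ab}=\pi_a(Pu_{ab})(a)\ge\pi_aP_{ab},$$

and $\kappa_{ab}>0$ by irreducibility. We also have

$$\mathcal Le_b=\sum_{a\in S_+\setminus\{b\}}\pi_aP_{ab}(e_b-e_a).$$

Therefore $e_b-\sum_{a\ne b}(\pi_aP_{ab}/\kappa_{ab})u_{ab}$ is constant on $S_+$. The coefficients in this sum lie in $[0,1]$. Taking the inner product with $\mu$ gives

$$|\mu(b)|\le\sum_{a\in S_+\setminus\{b\}}|\theta_{ab}^\top\mu|.$$

Summing over $b\in S_+$ finishes the proof. ∎

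We now define the lift. Index the coordinates by pairs $(i',U)$, where $i'\in[n]_+$, $U\subseteq[n]$ and $|U|\le k+1$. Their number is $d\le(n+1)^{k+2}$. Let

$$\phi(S,i)_{(i',U)}=1[i'=i]\cdot1[U\subseteq S],$$

and let $\Phi_S$ be the matrix with columns $\phi(S,i)$, $i\in S_+$. These columns are nonzero, orthogonal, and of norm at most $\sqrt d$. Put $W=2^{k+2}\sqrt d$.

**Theorem 1.** *For every mixture in $\mathcal C(k,H)$, there are vectors $w_J\in\mathbb R^d$ with $\|w_J\|_2\le W$ such that, for every assortment $S$:*

*(a) $|w_J^\top\phi(S,i)|\le2$ for all $J$ and $i$;*

*(b) $w_J^\top\Phi_Sp_S=0$ for all $J\in\mathcal J(S)$;*

*(c) every $q\in\mathbb R^{S_+}$ with sum one satisfies*

$$\|q-p_S\|_1\le H^k\sum_{J\in\mathcal J(S)}|w_J^\top\Phi_Sq|.$$

*Proof.* Take $\theta_J$ from Lemma 2 applied to chain $0$. Let $D=\prod_{c\ge1}D_c$, where $D_c$ is the denominator of chain $c$ from Lemma 1. Then $H^{-k}\le D\le1$. Let $g_S=\sum_{c\ge1}\alpha_cp_S^c$. For all $S\subseteq[n]$ and $i\in[n]_+$, define

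$$\Theta_J(S,i)=D(S)\big(\theta_J(i)-\theta_J^\top g_S\big).$$

We have $|\Theta_J|\le2$. By Lemma 1, $D(S)g_S(j)$ has degree at most $k+1$ for every product $j$. The same holds for $j=0$, since $g_S$ has total mass $1-\alpha_0$. Thus each $\Theta_J(\cdot,i)$ has degree at most $k+1$, and by (1) its coefficients are at most $2^{k+2}$ in absolute value. Collecting them in $w_J$ gives $\Theta_J(S,i)=w_J^\top\phi(S,i)$. This proves (a) and the norm bound.

For $J\in\mathcal J(S)$, Lemma 2 gives $\theta_J^\top g_S=\theta_J^\top p_S$. Hence, for every $q$ with sum one,

$$w_J^\top\Phi_Sq=D(S)\,\theta_J^\top(q-p_S).$$

Setting $q=p_S$ proves (b). The second part of Lemma 2, applied to $\mu=q-p_S$, proves (c). ∎

The argument also covers logits without a no-purchase option. Normalize the weights to sum to one, and take $D(S)=\sum_{i\in S}v_i$ and $N_j=v_j$. Then $D(S)\ge 1/H$ on assortments, with $H=1/\min_iv_i$, and $\Theta_J$ vanishes on the empty set.

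## 4 The Method of Instrumented Least Squares

If we could observe the vectors $\Phi_Sp_S$, Theorem 1 would reduce learning to finding their spans. We observe only $\phi(S,Y)$, and its noise cannot be averaged out on an assortment that appears once.

We average across different assortments instead. By Theorem 1(b), a weighted sum of the vectors $\phi(S_t,Y_t)$ over rounds with $J\in\mathcal J(S_t)$ is nearly orthogonal to $w_J$, provided each weight is fixed before $Y_t$ is drawn. Such weights are called **instruments**. We need instruments that produce new information whenever the prediction is uncertain. The least squares problem that computes the prediction will supply them.

ILS keeps a positive definite matrix $\Lambda_J$ for each pair. It is large in directions known to be nearly orthogonal to $w_J$. For an assortment $S$, define

$$A=\sum_{J\in\mathcal J(S)}\Phi_S^\top\Lambda_J^{-1}\Phi_S,\qquad \omega(S)=(\mathbf 1^\top A^{-1}\mathbf 1)^{-1/2},\qquad q_S=\omega(S)^2A^{-1}\mathbf 1. \tag{3}$$

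The matrix $A$ is positive definite. The vector $q_S$ minimizes $q^\top Aq$ subject to $\mathbf 1^\top q=1$, and the minimum is $\omega(S)^2$. The instruments are

$$v_J=\Lambda_J^{-1}\Phi_Sq_S/\omega(S),\qquad J\in\mathcal J(S). \tag{4}$$

Since $Aq_S=\omega(S)^2\mathbf 1$, they satisfy

$$\sum_{J\in\mathcal J(S)}\|v_J\|_{\Lambda_J}^2=1,\qquad \sum_{J\in\mathcal J(S)}v_J^\top\phi(S,i)=\omega(S)\quad\text{for every }i\in S_+. \tag{5}$$

The second identity will guarantee progress $\omega(S)$ whichever product is chosen.

**Algorithm 1: Instrumented Least Squares**

**Input:** $n$, $k$ and the number of rounds $T$.

1. Set $\Lambda_J=W^{-2}I$ and $Z_J=0\in\mathbb R^{d\times d}$ for all $J\in\mathcal J$.
2. Receive $S_t$, compute (3) and (4), and predict $\mathrm{clip}(q_{S_t})$.
3. Observe $Y_t$.
4. For each $J\in\mathcal J(S_t)$, add $\phi(S_t,Y_t)v_J^\top$ to $Z_J$, and then set $\Gamma_J=Z_J\Lambda_JZ_J^\top/T$.
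5. For each such $J$ with $\mathrm{tr}(\Lambda_J^{-1}\Gamma_J)\ge1$, add $\Gamma_J$ to $\Lambda_J$ and reset $Z_J=0$.
6. Return to step 2 until $T$ rounds have passed.

Step 4 accumulates the weighted observations. Step 5 records them once they are large relative to what is already known. A round takes $n^{O(k)}$ arithmetic operations and one square root. The predictions do not require knowledge of $H$.

### 4.1 Theoretical Guarantees

Fix $\delta\in(0,1)$ and put

$$M=d\log_2(1+TW^2),\qquad L=\ln\frac{2(n+1)^2}{\delta},\qquad \beta=\sqrt{1+32ML}.$$

The updates of $\Lambda_J$ divide the rounds into **epochs** of $J$. A subscript $t$ refers to the matrices at the start of round $t$. Let $\zeta_{J,t}=\Lambda_{J,t}^{1/2}v_{J,t}$ if $J\in\mathcal J(S_t)$, and let $\zeta_{J,t}=0$ otherwise. By (5), $\|\zeta_{J,t}\|_2\le1$. Since $\Lambda_J$ is constant during an epoch,

$$Z_J\Lambda_J^{1/2}=\sum_t\phi(S_t,Y_t)\,\zeta_{J,t}^\top, \tag{6}$$

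where the sum runs over the rounds of the current epoch.

**Lemma 3.** *Each $\Lambda_J$ is updated at most $M$ times.*

*Proof.* An update multiplies the determinant by

$$\det\big(I+\Lambda_J^{-1/2}\Gamma_J\Lambda_J^{-1/2}\big)\ge1+\mathrm{tr}(\Lambda_J^{-1}\Gamma_J)\ge2.$$

By (6), an epoch of $N$ rounds has $\mathrm{tr}\,\Gamma_J\le N^2d/T\le Nd$. Hence $\mathrm{tr}\,\Lambda_J\le d(W^{-2}+T)$ throughout, and $\det\Lambda_J\le(W^{-2}+T)^d$. The initial determinant is $W^{-2d}$, so it can double at most $M$ times. ∎

**Lemma 4.** *With probability at least $1-\delta$, we have $\|w_J\|_{\Lambda_{J,t}}\le\beta$ for all $J$ and $t$.*

*Proof.* The vector $\zeta_{J,t}$ is determined before $Y_t$ is drawn. By Theorem 1(a) and (b), the vectors

$$\xi_{J,t}=\big(w_J^\top\phi(S_t,Y_t)\big)\zeta_{J,t}$$

are martingale differences of norm at most $2$.

We use Pinelis' inequality [21, Theorem 3.5]. If a martingale in a Hilbert space starts at zero and has $T$ increments of norm at most $b$, then its norm ever reaches $y$ with probability at most $2\exp(-y^2/(2Tb^2))$. By a union bound over $J$, with probability at least $1-\delta$ every partial sum of the $\xi_{J,t}$ has norm at most $\sqrt{8TL}$. Every sum over an epoch then has squared norm at most $32TL$.

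By (6), an update increases $\|w_J\|_{\Lambda_J}^2$ by

$$w_J^\top\Gamma_Jw_J=\frac1T\Big\|\sum_{t\text{ in the epoch}}\xi_{J,t}\Big\|_2^2\le32L.$$

The initial value is at most one, and Lemma 3 bounds the number of updates. ∎

**Lemma 5.** *For every sequence of assortments and choices,*

$$\sum_{t=1}^T\omega_t(S_t)\le(n+1)^2(M+1)\big(\sqrt{dT}+Wd\big).$$

*Proof.* By (5), step 4 increases $\sum_J\mathrm{tr}\,Z_J$ by exactly $\omega_t(S_t)$. The left side is therefore the sum, over all pairs and all their epochs, of the last value of $\mathrm{tr}\,Z_J$ in the epoch, taken before any reset.

Fix an epoch and let $G=\Lambda_J^{-1/2}Z_J\Lambda_J^{1/2}$. The test in step 5 reads $\|G\|_F^2\ge T$. Since $\Lambda_J\succeq W^{-2}I$, equation (6) shows that one round changes $G$ by at most $W\sqrt d$ in Frobenius norm. Thus $\|G\|_F\le\sqrt T+W\sqrt d$ throughout the epoch, and

$$\mathrm{tr}\,Z_J=\mathrm{tr}\,G\le\sqrt d\,\|G\|_F\le\sqrt{dT}+Wd.$$

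There are at most $(n+1)^2(M+1)$ epochs in total. ∎

For any assortment $S$, offered or not, define the prediction and its error bound by

$$\hat p_{t,S}=\mathrm{clip}(q_{t,S}),\qquad \Delta_t(S)=(n+1)H^k\beta\,\omega_t(S).$$

**Theorem 2.** *Let the choices follow a mixture in $\mathcal C(k,H)$. With probability at least $1-\delta$,*

$$\|\hat p_{t,S}-p_S\|_1\le\Delta_t(S)\qquad\text{for all }t\le T\text{ and all assortments }S.$$

*Moreover,*

$$\sum_{t=1}^T\Delta_t(S_t)\le H^kn^{O(k)}\sqrt T\log^2(2T/\delta).$$

*Proof.* Work on the event of Lemma 4. By (2), Theorem 1(c) and two applications of Cauchy–Schwarz,

$$\|\hat p_{t,S}-p_S\|_1\le H^k\beta\sum_{J\in\mathcal J(S)}\|\Phi_Sq_{t,S}\|_{\Lambda_{J,t}^{-1}}\le(n+1)H^k\beta\,\omega_t(S).$$

The second claim follows from Lemma 5, since $d$ and $W$ are $n^{O(k)}$. ∎

We now obtain the learning guarantee for transaction data.

**Corollary 1.** *Suppose the assortments are drawn independently from an arbitrary unknown distribution $\mathcal D$, and let $\varepsilon,\delta\in(0,1)$. Using $(nH)^{O(k)}\varepsilon^{-2}\log^4(2/(\varepsilon\delta))$ transactions and operations, ILS produces a predictor $\bar p$ such that*

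$$\mathbb E_{S\sim\mathcal D}\|\bar p_S-p_S\|_1\le\varepsilon$$

*with probability at least $1-\delta$. The predictor can be evaluated within the same time bound.*

*Proof.* Let $\bar p=\frac1T\sum_t\hat p_t$, and apply Theorem 2 with $\delta/2$. The predictor $\hat p_t$ is determined before $S_t$ is drawn, and its error lies in $[0,2]$. Convexity and the Azuma–Hoeffding inequality give, with probability at least $1-\delta/2$,

$$\mathbb E_S\|\bar p_S-p_S\|_1\le\frac1T\sum_t\|\hat p_{t,S_t}-p_{S_t}\|_1+\sqrt{\frac{2\ln(2/\delta)}T}.$$

By Theorem 2, the right side is at most $\varepsilon$ for the stated $T$. ∎

The error bounds also guide exploration. Before round $t$, suppose a seller is given revenues $r_t\in[0,1]^{[n]_+}$ and a family $\mathcal F_t$ of feasible assortments. Her **regret** is

$$\sum_{t=1}^T\Big(\max_{S\in\mathcal F_t}r_t^\top p_S-r_t^\top p_{S_t}\Big).$$

**Corollary 2.** *If $S_t$ maximizes $r_t^\top\hat p_{t,S}+\Delta_t(S)$ over $\mathcal F_t$, the regret is at most $H^kn^{O(k)}\sqrt T\log^2(2T/\delta)$ with probability at least $1-\delta$.*

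*Proof.* On the event of Theorem 2, every $S\in\mathcal F_t$ satisfies

$$r_t^\top p_S\le r_t^\top\hat p_{t,S_t}+\Delta_t(S_t)\le r_t^\top p_{S_t}+2\Delta_t(S_t).$$

Summing over $t$ proves the claim. ∎

We do not claim that this maximization is efficient. Assortment optimization is NP-hard even for a known mixture of two logits [22].

### 4.2 Learning from Small Assortments

When all the chains have low rank and the learner chooses the assortments, the dependence on $H$ disappears and the guarantee holds on every assortment. The method is rational interpolation by cross-multiplication. Monotonicity of the denominator makes it stable.

**Theorem 3.** *Consider any mixture of chains whose ranks sum to at most $k$. Offer each assortment of size at most $2k+1$ to $n^{O(k)}\varepsilon^{-2}\log(2/\delta)$ customers. With probability at least $1-\delta$, the following holds for all assortments $S$ simultaneously: solving $|S|$ linear programs of size $n^{O(k)}$ gives a distribution $\hat p_S$ with $\|\hat p_S-p_S\|_1\le\varepsilon$.*

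*Proof.* Put $\tau=\varepsilon/(2(2n)^{2k+1})$. By Hoeffding's inequality and a union bound, all empirical choice probabilities are accurate to $\tau$ with probability at least $1-\delta$. Assume this event.

Fix $S$ and $j\in S$, and let $V=S\setminus\{j\}$. For $U\subseteq V$, write $P(U)=p_{U\cup\{j\}}(j)$. When $|U|\le2k$, let $\hat P(U)$ be its empirical estimate. Multiply the denominators from Lemma 1, set $x_j=1$, and normalize. This gives $P=N/D$, where $N$ and $D$ have degree at most $k$ and

$$0<D(U)\le D(V)=1.$$

Find polynomials $N',D'$ of degree at most $k$ such that $D'(V)=1$ and

$$0\le D'(U)\le1,\qquad |N'(U)-\hat P(U)D'(U)|\le\tau\qquad\text{for all }U\subseteq V,\ |U|\le2k.$$

This is a linear program in the coefficients, and $(N,D)$ is feasible.

For any feasible pair, the polynomial $R=N'D-ND'=D\,(N'-PD')$ has degree at most $2k$. It satisfies $|R(U)|\le2\tau$ whenever $|U|\le2k$. By (1),

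$$|N'(V)-p_S(j)|=|R(V)|\le2\tau\sum_{s\le2k}\binom{n-1}{s}2^s\le2\tau(2n)^{2k}=\frac{\varepsilon}{2n}.$$

Estimate $p_S(j)$ by $N'(V)$ for each $j\in S$, assign the remaining mass to $0$, and apply (2). ∎

The proof applies unchanged to logits without a no-purchase option. Thus mixtures of any fixed number of logits are improperly learnable on all assortments in polynomial time, with arbitrary weights and mixing proportions.

## 5 Lower Bounds

Both lower bounds use the same construction. Fix $\ell\ge1$ layers and $m\ge2$ tracks. The products are a special product $\star$ and the tuples

$$(h,i,s,s')\in[\ell]\times[m]\times\{\pm1\}^2,$$

so $n=4m\ell+1$. We call $s$ the incoming bit and $s'$ the outgoing bit. The parameters are signs $\psi_{h,i}\in\{\pm1\}$, numbers $\eta_i\in[0,1]$, and doubly stochastic $m\times m$ matrices $Q_1,\dots,Q_{\ell-1}$.

There are two equally likely types $\sigma\in\{\pm1\}$. A customer of type $\sigma$ moves as follows, drawing a fresh uniform outgoing bit whenever she enters a layer.

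- She enters layer $1$ on a uniform track with incoming bit $\sigma$.
- From $(h,i,s,s')$ with $h<\ell$, she enters layer $h+1$ on a track drawn from $Q_h(i,\cdot)$, with incoming bit $s'\psi_{h,i}$.
- From $(\ell,i,s,s')$, she moves to $\star$ with probability $(1+\sigma\eta_is'\psi_{\ell,i})/2$, and to $0$ otherwise.
- From $\star$, she moves to $0$.

Both chains are acyclic, so their spectral radii are zero. Their transition matrices differ only in the column of $\star$. For $z\in\{\pm1\}^{\ell\times m}$, define the assortment

$$S(z)=\{\star\}\cup\{(h,i,s,s'):s'\ne s\,z_{h,i}\}.$$

**Lemma 6.** *Let $I_1,\dots,I_\ell$ be the Markov chain on tracks with uniform start and transitions $Q_h$. Under $S(z)$, each of the $2m$ offered products in layer $h$ is chosen with probability $2^{-h}/(2m)$, and*

$$p_{S(z)}(\star)=2^{-\ell-1}\Big(1+\mathbb E\Big[\eta_{I_\ell}\prod_{h=1}^\ell\psi_{h,I_h}z_{h,I_h}\Big]\Big).$$

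*Proof.* Draw $\sigma$ and the whole track sequence in advance. Put $s_1=\sigma$ and $s_{h+1}=s_hz_{h,I_h}\psi_{h,I_h}$. A customer who reaches layer $h$ has incoming bit $s_h$. She passes the layer exactly when her outgoing bit equals $s_hz_{h,I_h}$. This has probability $1/2$, independently of $\sigma$, the tracks and the earlier layers.

The track $I_h$ is uniform because the matrices are doubly stochastic. Given the tracks, $s_h$ is uniform because $\sigma$ is. The probability $2^{-h}$ of stopping in layer $h$ is therefore shared equally by its $2m$ offered products.

She passes all layers with probability $2^{-\ell}$. She then chooses $\star$ with probability $(1+\eta_{I_\ell}\sigma s_{\ell+1})/2$, and $\sigma s_{\ell+1}=\prod_h\psi_{h,I_h}z_{h,I_h}$. ∎

In the **sparse noisy parity** problem, a set $K\subseteq[m]$ of size $\ell<m$ must be recovered from examples $(z,y)$. Here $z\in\{\pm1\}^m$ is uniform, and $y$ equals $\chi_K(z)=\prod_{j\in K}z_j$, flipped independently with probability $1/4$. For constant $\ell$, the best known algorithms take time $m^{\Omega(\ell)}$; see [26]. A **statistical query** of tolerance $\tau$ returns the expectation of a $[-1,1]$-valued function of one example to within $\tau$.

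**Theorem 4.** *Let $n=4m\ell+1$ and $\varepsilon=2^{-\ell}/(40m)$. Suppose an algorithm learns equal mixtures of two acyclic chains of rank at most $4\ell$ to error $\varepsilon$, in the sense of Corollary 1, with probability at least $2/3$.*

1. *If training and prediction take time $t$, then sparse noisy parity can be solved with constant success probability in time $\mathrm{poly}(m)\,t$.*
2. *If the algorithm uses only statistical queries of tolerance $\tau$, then it makes $\Omega\big(\tau^2\binom m\ell\big)$ queries.*

*Proof.* Write $K=\{j_1,\dots,j_\ell\}$. Set all $\psi_{h,i}=1$ and $\eta_i=\frac12\cdot1[i=j_\ell]$. Let $Q_h$ send $j_h$ to $j_{h+1}$, and send every other track to a uniform track different from $j_{h+1}$. Each layer contributes at most four distinct rows to a transition matrix, so each chain has rank at most $4\ell$.

Given $z\in\{\pm1\}^m$, use $z_{h,i}=z_i$ in every layer. Lemma 6 gives

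$$p_{S(z)}(\star)=2^{-\ell-1}\Big(1+\frac{\chi_K(z)}{2m}\Big).$$

One example $(z,y)$ produces one transaction without knowledge of $K$. Use the assortment $S(z)$. Choose the offered products in the layers with the probabilities from Lemma 6, choose $\star$ with probability $2^{-\ell-1}(1+y/m)$, and choose $0$ otherwise. Since $\mathbb E[y\mid z]=\chi_K(z)/2$, the transaction has the correct distribution.

Suppose the learner succeeds, and let $f(z)$ be the sign of $\bar p_{S(z)}(\star)-2^{-\ell-1}$. If $f(z)\ne\chi_K(z)$, the prediction error is at least $2^{-\ell}/(4m)=10\varepsilon$. By Markov's inequality, $f$ agrees with $\chi_K$ on at least $9/10$ of all inputs. For uniform $z$, checking whether flipping $z_j$ changes $f(z)$ therefore decides $j\in K$ correctly with probability at least $4/5$. A majority vote over $O(\log m)$ trials for each $j$ recovers $K$. This proves the first claim.

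For the second claim we use the orthogonality argument of [5]. By the simulation above, a query on transactions is a query $g(z,y)\in[-1,1]$ on examples. Answer it as if $y$ were an independent uniform sign. The true expectation differs from this answer by $\frac12\mathbb E[g_1\chi_K]$, where $g_1(z)=(g(z,1)-g(z,-1))/2$. By Parseval's identity, the answer is valid for all but at most $\tau^{-2}$ sets $K$. The resulting $f$ is within $1/10$ of at most one parity. With $q$ queries, the success probability for uniform $K$ is thus at most $(q\tau^{-2}+1)/\binom m\ell$. ∎

These mixtures belong to $\mathcal C(4\ell,1)$. A learner for $\mathcal C(k,1)$ with running time $n^{o(k)}\mathrm{poly}(1/\varepsilon)$ would therefore solve sparse noisy parity in time $m^{o(\ell)}$. The corresponding bound for regret needs no computational assumption. Its proof uses the usual change of measure for bandits with polynomial rewards; see, for example, [14].

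**Theorem 5.** *Let $n=4m\ell+1$. Give $\star$ revenue one and every other outcome revenue zero, and let the feasible assortments be the sets $S(z)$. For every algorithm and every $T$, some equal mixture of two acyclic chains of rank at most $2\ell$ forces expected regret at least*

$$2^{-\ell-4}\min\Big\{T,\sqrt{(2m)^\ell\,T}\Big\}.$$

*Proof.* Let all entries of every $Q_h$ equal $1/m$. Set every $\eta_i$ equal to

$$\eta=\tfrac14\min\Big\{1,\sqrt{(2m)^\ell/T}\Big\},$$

and draw $\psi$ uniformly. Each layer contributes at most two distinct rows, which gives the rank bound. By Lemma 6, the expected revenue of $S(z)$ is $2^{-\ell-1}(1+\eta f_\psi(z))$, where

$$f_\psi(z)=\prod_{h=1}^\ell\Big(\frac1m\sum_{i=1}^m\psi_{h,i}z_{h,i}\Big).$$

We have $|f_\psi|\le1$ and $f_\psi(\psi)=1$. For fixed $z$, we also have $\mathbb E_\psi f_\psi(z)=0$ and $\mathbb E_\psi f_\psi(z)^2=m^{-\ell}$.

Let $\mathbb P_\psi$ be the law of the interaction. Let $\mathbb P_0$ be its law when $\eta$ is replaced by zero, which does not depend on $\psi$. Only the probabilities of $\star$ and $0$ differ between the two models. One round with assortment $S(z)$ thus contributes

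$$-2^{-\ell-1}\ln\big(1-\eta^2f_\psi(z)^2\big)\le2^{-\ell}\eta^2f_\psi(z)^2$$

to $\mathrm{KL}(\mathbb P_0\|\mathbb P_\psi)$. By the chain rule,

$$\mathbb E_\psi\,\mathrm{KL}(\mathbb P_0\|\mathbb P_\psi)\le T\eta^2(2m)^{-\ell}\le\tfrac1{16}.$$

Pinsker's and Jensen's inequalities bound the average total variation distance by $1/4$.

Let $S(z^t)$ be the assortment offered in round $t$, and put $F=\frac1T\sum_tf_\psi(z^t)\in[-1,1]$. Averaged over $\psi$, the expectation of $F$ is zero under $\mathbb P_0$, and hence at most $1/2$ under $\mathbb P_\psi$. The regret equals $2^{-\ell-1}\eta T(1-F)$, so its average is at least $2^{-\ell-2}\eta T$. ∎

For fixed even $k=2\ell$ and large $T$, this bound is $\Omega(n^{k/4}\sqrt T)$. The exponent of $n$ in Corollary 2 is therefore optimal up to a constant factor. The theorem also rules out any bound $O(n^aT^{1-c})$ with $c>0$ for two unrestricted chains: fix $\ell>a/c$, take $T=(2m)^\ell$, and let $m$ grow.

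## 6 Conclusions and Future Work

We showed that a mixture of Markov chain choice models can be learned from transactions in polynomial time when all but one of its components have bounded total rank and $H$ is polynomially bounded. The same structure gives $\sqrt T$ regret under arbitrary constraints. The exponent of $n$ must grow linearly with the rank. This is unconditional for regret and for statistical query learners, and it holds for all learners if sparse noisy parity requires time $m^{\Omega(\ell)}$.

Two questions remain. Theorem 3 avoids the parameter $H$, but we do not know whether the dependence on $H$ can be removed for transaction data. Also, our lower bounds use assortments on which the two types mask each other exactly, and this family is not closed under taking subsets. It is open whether a learner who may offer any assortment can learn a fixed number of unrestricted chains in polynomial time.

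## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[2] S. Agrawal, V. Avadhanula, V. Goyal, A. Zeevi. MNL-Bandit: A dynamic learning approach to assortment selection. *Operations Research*, 2019.

[3] Y. Akcay, G. Berbeglia, Y.-S. Lin. Estimation, prediction, and assortment optimization for Markov chain choice models with panel data. arXiv:2607.09817, 2026.

[4] J. Blanchet, G. Gallego, V. Goyal. A Markov chain approximation to choice modeling. *Operations Research*, 2016.

[5] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

[6] F. Chierichetti, R. Kumar, A. Tomkins. Learning a mixture of two multinomial logits. *ICML*, 2018.

[7] F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, A. Tomkins. Tight bounds for learning RUMs from small slates. *NeurIPS*, 2024.

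[8] F. Chierichetti, M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani, A. Tomkins. Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423, 2026.

[9] R. Dadashi, A. Ali Taïga, N. Le Roux, D. Schuurmans, M. G. Bellemare. The value function polytope in reinforcement learning. *ICML*, 2019.

[10] N. Dikkala, G. Lewis, L. Mackey, V. Syrgkanis. Minimax estimation of conditional moment models. *NeurIPS*, 2020.

[11] A. Gupta, D. Hsu. Parameter identification in Markov chain choice models. *ALT*, 2017.

[12] L. P. Hansen. Large sample properties of generalized method of moments estimators. *Econometrica*, 1982.

[13] Y. Hu, D. Simchi-Levi, Z. Yan. Learning mixed multinomial logits with provable guarantees. *NeurIPS*, 2022.

[14] B. Huang, K. Huang, S. Kakade, J. D. Lee, Q. Lei, R. Wang, J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. *NeurIPS*, 2021.

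[15] S. Jagabathula, L. Subramanian, A. Venkataraman. A conditional gradient approach for nonparametric estimation of mixing distributions. *Management Science*, 2020.

[16] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. E. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.

[17] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. E. Schapire, L. Sellie. On the learnability of discrete distributions. *STOC*, 1994.

[18] S. Li, Q. Luo, Z. Huang, C. Shi. Online learning for constrained assortment optimization under Markov chain choice model. *Operations Research*, 2025.

[19] D. McFadden, K. Train. Mixed MNL models for discrete response. *Journal of Applied Econometrics*, 2000.

[20] S. Oh, D. Shah. Learning mixed multinomial logit model from ordinal data. *NeurIPS*, 2014.

[21] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

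[22] P. Rusmevichientong, D. Shmoys, C. Tong, H. Topaloglu. Assortment optimization under the multinomial logit model with random choice parameters. *Production and Operations Management*, 2014.

[23] A. S. Şimşek, H. Topaloglu. An expectation-maximization algorithm to estimate the parameters of the Markov chain choice model. *Operations Research*, 2018.

[24] W. Tang. Learning an arbitrary mixture of two multinomial logits. arXiv preprint, 2020.

[25] P. Tetali. An extension of Foster's network theorem. *Combinatorics, Probability and Computing*, 1994.

[26] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 2015.

[27] Y. Wu, J. A. De Loera. Geometric policy iteration for Markov decision processes. *KDD*, 2022.
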